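# Exact Conditions for Sound Answer Subsumption, and When They Can Be Decided

Claude

*Autonomous unpublished manuscript*

## Abstract

A tabling engine with answer subsumption stores an aggregate of the answers to each call and forgets the answers themselves. The forgotten answers may have useful consequences, so the engine can stop with the wrong aggregate. Vandenbroucke et al. (2016) gave an equation that rules this out. It is sufficient but not necessary, and they left open both closing this gap and automating the check.

We replace the equation by a weaker *progress condition* and prove it exact for a single stratum of definite clauses with lattice aggregation. The condition holds on all finite derivations if and only if every terminating evaluation is correct. It holds on all finite sets of atoms if and only if this remains so whenever finitely many facts are added. A variant for complete lattices covers infinite iteration and implies the earlier theorem. Soundness under finitely many added facts is decidable, and coNEXPTIME-complete, for Datalog programs with linear integer arithmetic that create no new index values. Soundness on all databases is 2EXPTIME-complete for guarded Datalog programs over finite lattices. The first problem is undecidable without the restriction on indices, and the second without guardedness.

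## 1 Introduction

Answer subsumption (Guo and Gupta 2008; Swift and Warren 2012) lets a programmer describe all candidate solutions to a problem and ask the tabling engine to keep only the best. The following program asks for the smallest part of an amount that must stay unpaid when only certain coins are available.

```prolog
:- table rest(min).
rest(A) :- amount(A).
rest(R) :- rest(A), coin(C), C =< A, R is A - C.
```

With `amount(6)`, `coin(3)` and `coin(4)`, the intended answer is `rest(0)`. However, an engine may discard `rest(3)` in favour of `rest(2)` before using it, and then report `rest(2)`.

Vandenbroucke et al. (2016) proved that such errors cannot occur if aggregating before an inference step never changes the aggregate after that step. Zaniolo et al. (2017) use the same equation under the name pre-mappability, and Wang et al. (2022) relax it with loop invariants. Applied to greedy evaluation, all these conditions require it to match the unaggregated evaluation round by round.

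Correct programs need not do so. Consider this variant of Euclid's algorithm.

```prolog
:- table g(min).
g(X) :- num(X).
g(R) :- g(X), num(Y), R is Y mod X, R > 0.
```

On the numbers 6, 10 and 11, the unaggregated evaluation obtains `g(1)` directly from `g(10)`. The greedy evaluation discards `g(10)` and passes through the values 6, 4, 2, 1. It falls behind, but still finds the greatest common divisor.

Soundness depends only on whether the engine can get stuck while an improvement is still available. We turn this observation into the following results, all for one stratum of definite clauses.

- We give necessary and sufficient conditions for the soundness of terminating evaluations, for one program (Theorem 3.2) and under added facts (Theorem 3.3).
- Over complete lattices, we give a necessary and sufficient condition for the soundness of possibly infinite greedy iteration under added facts (Theorem 3.4). The theorem of Vandenbroucke et al. follows from it.
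- For programs with linear integer arithmetic that create no new index values, we decide the condition of Theorem 3.3 with matching complexity bounds (Theorem 4.1). Soundness for one fixed set of facts is undecidable in the same class (Theorem 4.3).
- For guarded Datalog programs over finite lattices, we decide soundness on all databases, again with matching bounds (Theorem 4.5).

The proofs are in Appendix A.

## 2 Background: Answer Subsumption Semantics

We use the framework of Vandenbroucke et al. (2016). Like their correctness theorem, our results concern a single stratum and abstract from goal-directed search.

### 2.1 Atoms and Tables

A ground atom is a pair $(k,v)$. The *key* $k$ consists of a predicate $p$ and its input (index) arguments. The *output* $v$ belongs to a join-semilattice $V_p$. We regard $V_p$ as a subset of a complete lattice $L_p$ that is closed under binary joins and omits $\bot$. Ideal completion always provides such an $L_p$.

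Greater means better, so the mode `min` reverses the numerical order. A predicate is *output-free* if $V_p$ is a singleton. Atoms with the same key are compared and joined through their outputs. We identify an output term with the lattice element it represents.

A *table* maps each key of $p$ to an element of $L_p$, where $\bot$ means that there is no answer. Tables are ordered pointwise. For a set of atoms $X$ and a table $t$, put

$$
\begin{aligned}
(\alpha X)(k)&=\textstyle\bigvee\{v\mid (k,v)\in X\},\\
\rho t&=\{(k,t(k))\mid t(k)\neq\bot\},\\
{\downarrow}t&=\{\text{atoms }(k,v)\mid v\le t(k)\}.
\end{aligned}
$$

The aggregation $\alpha$ is written $[\eta]$ by Vandenbroucke et al. The set $\rho t$ contains the stored answers, and ${\downarrow}t$ contains all the answers they subsume. We use $\rho t$ only when the entries other than $\bot$ lie in the sets $V_p$. This holds for *finite* tables, by which we mean tables $\alpha X$ with $X$ finite. We have

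$$\alpha X\le t\iff X\subseteq{\downarrow}t,$$

and $\alpha\rho t=\alpha{\downarrow}t=t$ whenever $\rho t$ is defined.

### 2.2 The Intended Table

A program $P$ stands for its set of ground definite clauses, with built-ins evaluated away. Its immediate consequence operator is $T_P$. Let $J(X)$ be the closure of $X$ under binary joins of atoms with the same key. The *intended table* of $P$ is

$$s_P=\alpha M_P,\qquad\text{where } M_P=\mathsf{lfp}(J\circ T_P).$$

Here $J\circ T_P$ is the operator $\widehat T_P$ of Vandenbroucke et al. Call $X$ *closed* if $T_PX\subseteq X$ and $J(X)=X$. The set $M_P$ is closed, and every closed set is a pre-fixed point of $J\circ T_P$. Hence $M_P$ is the least closed set.

A *derivation* is a finite sequence of atoms. Each is either the head of a clause whose body atoms occur earlier, or the join of two earlier atoms. The set of atoms of a derivation is called *founded*. Derivations can be concatenated, so the union of all founded sets is closed. By induction it is contained in every closed set, and therefore equals $M_P$.

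### 2.3 The Greedy Strategy

Let $G_P=\alpha\circ T_P\circ\rho$. An engine retains an entry until it finds a better one, so the *greedy iteration* is

$$t_0=\bot,\qquad t_{i+1}=t_i\vee G_P(t_i).$$

It stops at a *saturated* table, one with $G_P(t)\le t$, or equivalently $T_P\rho t\subseteq{\downarrow}t$. In general $G_P$ is not monotone. When it is, this is the usual iteration towards $\mathsf{lfp}(G_P)$.

**Theorem 2.1 (Vandenbroucke et al. 2016).** *Let $V_p=L_p\setminus\{\bot\}$ for all $p$. If*

$$\alpha T_PX=G_P(\alpha X)\tag{1}$$

*for every set of atoms $X$, then $G_P$ is monotone and $\mathsf{lfp}(G_P)=s_P$.*

## 3 Exact Correctness Conditions

We say that $P$ satisfies the *progress condition* at $X$ if

$$G_P(\alpha X)\le\alpha X\quad\Longrightarrow\quad\alpha T_PX\le\alpha X.\tag{2}$$

In other words, if the answers in $X$ can improve their table, then the stored answers alone can also improve it. The two improvements may differ in size and may concern different keys. Equation (1) clearly implies (2).

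### 3.1 Evaluation Strategies

Engines differ in which clauses they fire first and in how long a subsumed answer remains in use. We leave both choices free. An *evaluation* of $P$ is a sequence of finite sets $\emptyset=X_0,\dots,X_n$ such that

$$X_{i+1}\subseteq J(X_i\cup T_PX_i)\qquad\text{and}\qquad\alpha X_i\le\alpha X_{i+1}.$$

A step may thus derive, join and discard answers, provided that the aggregate does not get worse.

The evaluation is *complete* if $X_n=\rho t$ for a saturated table $t$, called its *result*. It is *greedy* if $X_i=\rho t_i$ for all $i$. The program is *sound* if every complete evaluation has result $s_P$. This is a statement of partial correctness. Section 3.4 treats infinite iteration, and Corollary 4.2 treats termination.

**Lemma 3.1.** *The results of complete evaluations are exactly the saturated tables $\alpha X$ with $X$ founded.*

### 3.2 Soundness of a Single Program

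The first part of the next theorem applies to any particular strategy, including the greedy one. The second concerns all strategies together.

**Theorem 3.2.**

1. *The result $t$ of a complete evaluation of $P$ equals $s_P$ if and only if (2) holds at every founded set $X$ with $\alpha X=t$.*
2. *The program $P$ is sound if and only if (2) holds at every founded set.*

**Example 1.** Take the Euclid program with a finite non-empty set of positive numbers whose greatest common divisor is $d$. Every derivable value of `g` is a positive multiple of $d$.

Let $X$ be founded with $\alpha X$ saturated. Then $X$ contains all the `num` facts, and `g` has an entry $v$. A positive remainder modulo $v$ would improve this entry, so $v$ divides all the numbers. Hence $v=d$, which subsumes every derivable value. Condition (2) holds and the program is sound.

Equation (1) fails for the numbers 6, 10 and 11, even at the reachable set $X=T_P^2(\emptyset)$. Its left side assigns 1 to `g` and its right side assigns 4.

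### 3.3 Soundness under Added Facts

Clauses are usually written before their data is known. Following Sagiv's (1988) terminology for program equivalence, call $P$ *uniformly sound* if $P\cup F$ is sound for every finite set $F$ of ground facts. The facts may use any predicate. Equation (1) is also a uniform condition, since it is preserved when facts are added.

**Theorem 3.3.** *The following are equivalent.*

- (a) *$P$ is uniformly sound.*
- (b) *For every finite set of facts $F$, every complete greedy evaluation of $P\cup F$ has result $s_{P\cup F}$.*
- (c) *Condition (2) holds at every finite set of atoms.*
- (d) *Every finite saturated table $t$ satisfies $T_P({\downarrow}t)\subseteq{\downarrow}t$.*

By the equivalence of (a) and (b), nothing is lost here by quantifying over all strategies: the condition is already necessary for the greedy one.

Condition (d) mentions neither derivations nor fixed points, which will allow us to decide it. It also shows that uniformly sound programs with the same table declarations are closed under union, because a table saturated for the union is saturated for each part.

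**Example 2.** Add `coin(1)` to the two clauses for `rest`. We check (d). In a finite saturated table, an entry for `rest` must be numerically at most 0, since otherwise the unit coin improves it. The recursive clause produces only non-negative values, which such an entry subsumes. If there is no entry, the clause has no instance with body in ${\downarrow}t$. The other clauses have output-free bodies, on which ${\downarrow}t$ and $\rho t$ agree. So the program is uniformly sound.

Now add `amount(2n)`, `coin(n)` and `coin(n+1)` for a number $n\ge3$. The iteration of $T_P$ reaches `rest(0)` in round 4. The greedy iteration stores $n-1$ in round 3 and reaches 0 only in round $n+2$. Thus, for one fixed uniformly sound program, the greedy iteration can lag arbitrarily far behind. No condition that implies round-by-round agreement, even up to a fixed delay, covers this program.

### 3.4 Infinite Tables

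Theorem 2.1 also covers programs whose evaluation never stops, such as longest paths in a cyclic graph. To treat these, assume as it does that $V_p=L_p\setminus\{\bot\}$. Continue the greedy iteration through the ordinals, taking joins at limits. The iteration is increasing, so it ends in a saturated table.

**Theorem 3.4.** *Let $V_p=L_p\setminus\{\bot\}$ for all $p$. The following are equivalent.*

- (a) *For every set of facts $F$, finite or infinite, the transfinite greedy iteration of $P\cup F$ ends in $s_{P\cup F}$.*
- (b) *For every such $F$, the table $s_{P\cup F}$ is the least saturated table of $P\cup F$.*
- (c) *Condition (2) holds at every set of atoms, and $\alpha X$ is saturated for every closed set $X$.*

The second half of (c) prevents a limit value from triggering an unintended answer. It cannot be dropped. The program `q :- p(infty)`, with `p` maximised over $\mathbb N\cup\{\infty\}$, satisfies (2) everywhere. Yet from the facts `p(0)`, `p(1)`, … the greedy iteration derives `q`, which is absent from the intended table.

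Theorem 2.1 follows from Theorem 3.4. Equation (1) gives (2), and for closed $X$ it gives $G_P(\alpha X)=\alpha T_PX\le\alpha X$. Taking $X={\downarrow}t$ in (1) shows that $G_P$ is monotone, so its least saturated table is its least fixed point.

## 4 Automatic Verification

### 4.1 Programs with Arithmetic

An *arithmetic program* is a finite program whose arguments are integers, written in binary. Each $V_p$ is $\mathbb Z^d$ for some $d\ge0$. Its order is assumed to be a join-semilattice order and is given by a Boolean combination of linear inequalities. This includes `min`, `max`, their products and lexicographic orders.

Clauses have the form

$$p(\bar x,\bar e)\leftarrow q_1(\bar x_1,\bar y_1),\dots,q_m(\bar x_m,\bar y_m),\ \varphi.\tag{3}$$

In each atom the first tuple holds the inputs and the second the output. Body arguments are variables or constants. Head arguments are linear terms, and $\varphi$ is a Boolean combination of linear inequalities. All coefficients are integers, and every variable occurs in a body atom. No monotonicity is assumed.

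The program is *input-safe* if every head input is a constant or a variable that occurs as an input of a body atom. Such a program computes new outputs freely, but creates no new index values.

The coin program and the usual shortest-path programs are input-safe. Dynamic programs with index arithmetic are input-safe when their index ranges are supplied as facts. An example is the following knapsack clause, in which `item` and `cap` are output-free.

```prolog
:- table k(index,index,max).
k(I,C,V) :- k(J,B,U), item(I,W,Q), cap(C),
            I =:= J+1, C =:= B+W, V is U+Q.
```

**Theorem 4.1.** *Uniform soundness of input-safe arithmetic programs is decidable. It is*

1. *coNEXPTIME-complete in general;*
2. *$\Pi^p_2$-complete if predicates have at most $a$ inputs, for any fixed $a\ge1$;*
3. *coNP-complete if, in addition, bodies have at most $m$ atoms, for any fixed $m\ge3$.*

*The lower bounds hold even if every predicate is output-free or has a single `max` output.*

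The proof shows that a violation of Theorem 3.3(d) survives when the table is restricted to a few index values. What remains is a quantifier-free problem in linear integer arithmetic. If the program is not uniformly sound, a solution yields a set of facts on which the greedy evaluation stops with a wrong answer.

For the standard modes, the test also settles total correctness.

**Corollary 4.2.** *Let $P$ be a uniformly sound, input-safe arithmetic program whose orders are products of `min` and `max`, and let $F$ be a finite set of facts. The greedy iteration of $P\cup F$ stops after finitely many steps if and only if $s_{P\cup F}$ is a finite table, and it then returns that table. Whether it stops is decidable from $P$ and $F$.*

### 4.2 Limits of Verification

Theorem 4.1 needs both uniformity and input-safety.

**Theorem 4.3.** *The following problems are undecidable:*

1. *soundness of a given input-safe arithmetic program;*
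2. *uniform soundness of a given arithmetic program.*

### 4.3 Soundness on All Databases

Designate some output-free predicates that occur in no head as *database predicates*, and call the others *derived*. A *database* is a finite set of ground atoms over the database predicates. We say that $P$ is *sound on all databases* if $P\cup D$ is sound for every database $D$.

A *loading clause* for $p$ has the form $p(\bar x,\bar y)\leftarrow p_0(\bar x,\bar y)$, where the variables are distinct and the database predicate $p_0$ occurs nowhere else.

**Proposition 4.4.** *If every derived predicate has a loading clause, then $P$ is sound on all databases if and only if it is uniformly sound.*

For input-safe arithmetic programs of this kind, Theorem 4.1 therefore decides soundness on all databases. Without loading clauses we must also reason about which answers can be derived. We can do so for finite lattices.

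A *finite-lattice program* is a finite set of clauses without function symbols or built-ins, in which every $V_p$ is finite and given by its join table. Inputs are variables over an infinite domain, outputs are constants, and every head variable occurs in the body. The program is *guarded* if, whenever a head has variables, some body atom contains all of them. This is also known as frontier-guardedness. It holds whenever derived predicates have at most one input.

**Theorem 4.5.** *Soundness on all databases is 2EXPTIME-complete for guarded finite-lattice programs, and undecidable for arbitrary finite-lattice programs.*

## 5 Related Work

**Commutation conditions.** Equation (1) is due to Vandenbroucke et al. (2016). Zaniolo et al. (2017) give sufficient rule-level conditions for it, and Das and Zaniolo (2019) use it to justify parallel evaluation with stale answers. Wang et al. (2020) automatically check sufficient conditions for incremental and asynchronous evaluation.

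The most general condition of this kind that we know is the FGH-rule with loop invariants (Wang et al. 2022). It also covers many rewritings other than subsumption. Instantiated with $\alpha$ and the greedy step, it implies $\alpha T_P^i(\emptyset)=t_i$ for every $i$. Whenever it certifies a complete greedy evaluation, the condition of Theorem 3.2(1) holds. Examples 1 and 2 show that the converse fails, whatever invariant is chosen.

**Abstract interpretation.** Bruni et al. (2021) require completeness equations only at selected inputs, and Ranzato (2020) characterises fixed-point completeness by abstract inductive invariants. In our notation, that theory concerns the monotone operator $t\mapsto\alpha T_P({\downarrow}t)$. A tabling engine computes $G_P$, which is smaller and need not be monotone. Theorem 3.3(d) says that the two operators have the same finite pre-fixed points.

**Monotonic and limit semantics.** Ross and Sagiv (1997) require programs to be monotonic. Kaminski et al. (2017) and Arias and Carro (2019) instead let an answer entail the answers it subsumes. Kaminski et al. show that fact entailment for limit-linear programs is coNEXPTIME-complete, by representing table entries as unknowns in Presburger arithmetic. We borrow this representation. Our question is different: it concerns the ordinary reading of the clauses and ranges over all sets of facts.

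**Program equivalence.** Datalog containment is undecidable (Shmueli 1993), but becomes decidable when facts for derived predicates are allowed (Sagiv 1988). This is our model for uniform soundness. The decidable case of Theorem 4.5 rests on the containment results of Bárány et al. (2012) and Benedikt et al. (2012).

**Local search.** Condition (2) is analogous to exactness of a neighbourhood, the property that every local optimum is global (Papadimitriou and Steiglitz 1982). Saturated tables play the part of local optima.

## 6 Conclusion and Future Work

Answer subsumption is sound exactly when discarding answers never removes the last opportunity for improvement. This condition admits natural programs that the commutation conditions reject. Its uniform version is decidable for input-safe arithmetic programs, and its database version for guarded finite-lattice programs.

We have not implemented these procedures. They address terminating evaluations and do not decide the transfinite condition of Theorem 3.4. It also remains to treat goal-directed evaluation, and engines that return several incomparable answers for one key individually.

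## Appendix A: Proofs

### A.1 Proof of Lemma 3.1

Let $X$ be founded with $\alpha X$ saturated. The prefixes of its derivation, followed by $\rho\alpha X\subseteq J(X)$, form a complete evaluation with result $\alpha X$.

Conversely, given an evaluation, we construct founded sets $Z_i\supseteq X_i$ with $\alpha Z_i=\alpha X_i$. Start with $Z_0=\emptyset$. Each $A\in X_{i+1}$ is a finite join of atoms from $X_i\cup T_PX_i$. For each such $A$, append these atoms and their partial joins to a derivation of $Z_i$. This gives a founded set $Z_{i+1}\supseteq X_{i+1}$. Every appended atom lies below a member of $X_{i+1}$, so

$$\alpha Z_{i+1}=\alpha X_i\vee\alpha X_{i+1}=\alpha X_{i+1}.$$

If the evaluation is complete, its result is $\alpha Z_n$. ∎

### A.2 Proof of Theorem 3.2

For part 1, suppose first that $t=s_P$. Every founded $X$ satisfies $T_PX\subseteq M_P\subseteq{\downarrow}t$. This gives (2) whenever $\alpha X=t$.

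Conversely, assume (2) at all founded sets with aggregate $t$. By Lemma 3.1 there is such a set $Z$, so $t\le s_P$. Let $A_1,\dots,A_r$ be any derivation, and put $Y_j=Z\cup\{A_1,\dots,A_j\}$. Each $Y_j$ is founded.

We show by induction that $\alpha Y_j=t$. This holds for $j=0$. If $A_{j+1}$ is the join of two earlier atoms, it lies in ${\downarrow}t$. Otherwise $A_{j+1}\in T_PY_j$. Since $t$ is saturated, (2) at $Y_j$ again gives $A_{j+1}\in{\downarrow}t$. Thus $M_P\subseteq{\downarrow}t$, and $s_P\le t$.

Part 2 follows from part 1 and Lemma 3.1, because (2) holds vacuously when $\alpha X$ is not saturated. ∎

### A.3 Proof of Theorem 3.3

(a)⇒(b) is immediate.

(b)⇒(c). Let $X$ be finite with $t=\alpha X$ saturated for $P$. Then $T_P\emptyset\subseteq T_P\rho t\subseteq{\downarrow}t$. The first greedy iterate of $P\cup X$ is therefore

$$\alpha(T_P\emptyset\cup X)=t,\tag{4}$$

and $t$ is saturated for $P\cup X$. As $\rho t\subseteq J(X)$, the sequence $\emptyset,\rho t$ is a complete greedy evaluation of $P\cup X$. By (b), $t=s_{P\cup X}$. Hence $T_PX\subseteq M_{P\cup X}\subseteq{\downarrow}t$.

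(c)⇒(d). Let $t$ be finite and saturated, and take a ground clause with body $B\subseteq{\downarrow}t$. The finite set $X=\rho t\cup B$ has aggregate $t$. By (2) at $X$, the head lies in ${\downarrow}t$.

(d)⇒(a). Let $X$ be founded for $P\cup F$, with $t=\alpha X$ saturated for $P\cup F$. Then $t$ is saturated for $P$, and $F\subseteq{\downarrow}t$. So

$$T_{P\cup F}X\subseteq T_P({\downarrow}t)\cup F\subseteq{\downarrow}t.$$

By Theorem 3.2, $P\cup F$ is sound. ∎

### A.4 Proof of Theorem 3.4

Assume (c), and write $Q=P\cup F$. If $t$ is saturated for $Q$, then $F\subseteq{\downarrow}t$, and (2) at ${\downarrow}t$ gives $T_P({\downarrow}t)\subseteq{\downarrow}t$. Thus ${\downarrow}t$ is closed for $Q$, and $s_Q\le t$. Moreover, $M_Q$ is closed for $P$ and contains $F$, so $s_Q$ is itself saturated for $Q$. This proves (b).

In particular, ${\downarrow}s_Q$ is closed for $Q$. Hence $t\le s_Q$ implies $G_Q(t)\le s_Q$. By transfinite induction, all greedy iterates lie below $s_Q$. The last one is saturated, so it equals $s_Q$. This proves (a).

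Now assume either (a) or (b). Let $t=\alpha X$ be saturated for $P$. By calculation (4), the greedy iteration of $P\cup X$ ends in $t$. Every saturated table of $P\cup X$ lies above $\alpha X$, so $t$ is also the least one. Either assumption gives $t=s_{P\cup X}$, and therefore $T_PX\subseteq{\downarrow}t$. This is (2).

Finally, if $X$ is closed then $M_{P\cup X}=X$. Under either assumption, $\alpha X=s_{P\cup X}$ is saturated. ∎

### A.5 Upper Bounds for Theorem 4.1

For $S\subseteq\mathbb Z$, let $t|_S$ agree with $t$ on keys whose inputs all lie in $S$, and be $\bot$ elsewhere.

**Lemma A.1.** *Let $P$ be input-safe, and let $S$ contain every constant that occurs as a head input. If $t$ is finite and saturated, so is $t|_S$.*

*Proof.* Take a ground clause with body in $\rho(t|_S)\subseteq\rho t$. Its head lies in ${\downarrow}t$. By input-safety, the inputs of the head lie in $S$. So the head lies in ${\downarrow}(t|_S)$. ∎

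Let $n\ge2$ bound the size of $P$, including its declarations. By Theorem 3.3, $P$ fails to be uniformly sound exactly when there is a *violation*: a finite saturated table $t$ and a ground clause whose body lies in ${\downarrow}t$ but whose head does not.

Given a violation, let $S$ consist of the inputs in that ground clause and the head input constants of $P$. Then $|S|\le n$. The table $t|_S$ is saturated by Lemma A.1, and agrees with $t$ on the keys of the clause. It is therefore enough to seek violations with at most $n$ distinct input values.

**The formula.** Guess the following:

- a number $r\le n$, and introduce integer unknowns $c_1,\dots,c_r$;
- a set $E$ of symbolic keys $p(\bar c)$, where $\bar c$ is a tuple of these unknowns;
- a clause $C$ of $P$.

For each $k\in E$, introduce a tuple of output unknowns $\bar v_k$. An assignment with $c_1<\dots<c_r$ describes a finite table whose defined keys are those of $E$. Every finite table with at most $n$ input values has such a description. Membership in ${\downarrow}t$ is expressed by

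$$\mathrm{sub}_p(\bar x,\bar y)\;=\bigvee_{k=p(\bar c)\in E}(\bar x=\bar c\ \wedge\ \bar y\le_p\bar v_k).$$

To express saturation, take a clause (3) and keys $k_i=q_i(\bar c_i)\in E$ for $1\le i\le m$. Align each body atom $q_i(\bar x_i,\bar y_i)$ with $q_i(\bar c_i,\bar v_{k_i})$. Let $\theta$ send each variable to the unknown opposite its first occurrence. Form the implication

$$\Big(\varphi\theta\wedge\bigwedge_i(\bar x_i\theta=\bar c_i\wedge\bar y_i\theta=\bar v_{k_i})\Big)\to\mathrm{sub}_p(\bar x\theta,\bar e\theta).\tag{5}$$

Every variable occurs in a body atom, so these implications cover exactly the ground instances with body in $\rho t$. Their conjunction says that $t$ is saturated.

For the guessed clause $C$, treat its variables as fresh unknowns and form

$$\varphi\wedge\bigwedge_i\mathrm{sub}_{q_i}(\bar x_i,\bar y_i)\wedge\neg\,\mathrm{sub}_p(\bar x,\bar e).\tag{6}$$

Let $\Phi$ be the conjunction of $c_1<\dots<c_r$, all implications (5), and (6). A violation exists if and only if $\Phi$ is satisfiable for some guess. If $B$ is the violating body, calculation (4) shows that the greedy evaluation goes wrong on the facts $\rho t\cup B$.

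**Size of solutions.** We use the following consequence of Schrijver (1986, Theorem 17.1). If an integer system $A\bar z\le\bar b$ in $N$ unknowns has an integer solution, it has one whose entries have absolute value at most $(N+1)\Delta$. Here $\Delta$ is the largest absolute value of a subdeterminant of $[A\ \bar b]$. If $K\ge1$ bounds the absolute values of the entries, then $\Delta\le(N+1)!\,K^{N+1}$, whatever the number of rows.

Given a solution of $\Phi$, collect the atomic inequalities it satisfies and the integer negations of those it falsifies. Every integer solution of this system satisfies $\Phi$. Its coefficients have bit length polynomial in $n$. So a satisfiable $\Phi$ with $N$ unknowns has a solution of bit length polynomial in $N$ and $n$.

**Complexity.** With at most $a$ inputs per predicate and $m$ atoms per body, we have $|E|\le n^{a+1}$, and $\Phi$ has size $n^{O((a+1)(m+1))}$. Guessing $r$, $E$, $C$ and a solution, and then evaluating $\Phi$, takes nondeterministic exponential time. It takes nondeterministic polynomial time if $a$ and $m$ are fixed.

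If only $a$ is fixed, the guesses still have polynomial size, and so does each implication (5). We can check all the implications by universally choosing a clause and $k_1,\dots,k_m$. The existence of a violation is then in $\Sigma_2^p$. ∎

### A.6 Lower Bounds for Theorem 4.1

Let $R$ be the following program.

```prolog
:- table z(max).
z(0). z(1).
bad :- z(0).
```

**Lemma A.2.** *Suppose that $Q$ does not mention `z`, and that each clause of $Q$ has head `bad` or has only output-free body atoms. Then $Q\cup R$ is uniformly sound if and only if every finite saturated table of $Q$ contains `bad`.*

*Proof.* Given a finite saturated table of $Q$ without `bad`, set its entry for `z` to 1. The new table is saturated for $Q\cup R$, and violates Theorem 3.3(d) at the last clause of $R$.

Conversely, suppose that all finite saturated tables of $Q$ contain `bad`. The same then holds for $Q\cup R$, so no clause with head `bad` violates (d). The body of any other clause lies in ${\downarrow}t$ only if it lies in $\rho t$. Saturation then puts its head in ${\downarrow}t$. ∎

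A *dependency quantified Boolean formula* consists of a propositional formula $\psi(x_1,\dots,x_l,y_1,\dots,y_h)$ and, for each $j$, a subtuple $\bar x_j$ of $x_1,\dots,x_l$. It is true if there are Boolean functions $f_j$ such that $\psi$ holds for all values of the $x_i$ when $y_j=f_j(\bar x_j)$. Deciding truth is NEXPTIME-complete (Peterson et al. 2001).

Let `bit` be output-free, and give each predicate $y_j$ one `max` output. Let $Q$ consist of the facts `bit(0)` and `bit(1)` and the clauses

$$
\begin{aligned}
y_j(\bar X_j,0)&\leftarrow\textstyle\bigwedge_{X\in\bar X_j}\mathtt{bit}(X)\qquad(1\le j\le h),\\
\mathtt{bad}&\leftarrow\textstyle\bigwedge_i\mathtt{bit}(X_i),\ \bigwedge_jy_j(\bar X_j,Y_j),\ \neg\psi'.
\end{aligned}
$$

Here $\psi'$ replaces $x_i$ by $X_i>0$ and $y_j$ by $Y_j>0$. The program $Q\cup R$ is input-safe and has polynomial size.

If functions $f_j$ witness truth, their graphs and the two `bit` facts form a saturated table without `bad`. Conversely, a finite saturated table has an integer entry for $y_j(\bar b)$ at every Boolean tuple $\bar b$. Let $f_j(\bar b)$ be true when this entry is positive. If the table lacks `bad`, these functions witness truth. By Lemma A.2, the formula is true exactly when $Q\cup R$ is not uniformly sound. This proves coNEXPTIME-hardness.

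If all the $\bar x_j$ are empty, the formula is $\exists\bar y\,\forall\bar x\,\psi$, whose truth is $\Sigma_2^p$-complete (Stockmeyer 1976). Predicates then have at most one input. This proves $\Pi_2^p$-hardness.

Finally, let $l=0$ and let $\psi$ be in 3-CNF. Use a separate clause for `bad` for each conjunct of $\psi$, mentioning only the variables of that conjunct. The same argument proves coNP-hardness with at most three body atoms. ∎

### A.7 Proof of Corollary 4.2

Write $Q=P\cup F$. The operator $T_Q$ maps finite sets to finite sets. Hence the greedy iterates are finite tables and form evaluations, and they lie below $s_Q$. If the iteration stops, uniform soundness makes its result $s_Q$, which is therefore finite.

For products of `min` and `max`, an increasing sequence of finite tables bounded by a finite table is eventually constant. Indeed, only finitely many keys occur, and each entry stays in a finite box once it is defined. So the iteration stops if $s_Q$ is finite.

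It also stops if $Q$ has any finite saturated table $t$. In that case ${\downarrow}t$ is closed by Theorem 3.3(d), so $t$ bounds the iterates. Termination is thus equivalent to the existence of a finite saturated table. By Lemma A.1, it suffices to seek one over the head input constants of $Q$. The procedure of Section A.5, with (6) omitted, decides this. ∎

### A.8 Proof of Theorem 4.3

Consider deterministic two-counter machines that start with empty counters and can halt only in an accepting or a rejecting state. These machines simulate Turing machines (Minsky 1967), so no decidable set contains all the accepting machines and none of the rejecting ones.

Represent a configuration by `c(T,State,X,Y)`, where `T` counts steps. Let $Q$ contain the initial configuration as a fact, and a clause for each transition that increments `T` and tests and updates the counters. Add a clause deriving `bad` from any accepting configuration. Put $P=Q\cup R$.

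For part 1, let the four arguments of `c` form its output, ordered lexicographically. There are no inputs, so $P$ is input-safe. Suppose that the machine halts. Then $M_P$ consists of its configurations, `z(0)`, `z(1)` and `bad`. By Lemma 3.1, every result stores one of these configurations. Saturation forces it to be the last one, and forces the entry for `z` to be 1.

If the machine accepts, saturation also forces `bad`, so $P$ is sound. If it rejects, the configurations and `z(1)` form a founded set whose aggregate is saturated and lacks `bad`. So $P$ is not sound.

For part 2, let the four arguments of `c` be inputs, so that `c` is output-free. Every saturated table of $Q$ contains all reachable configurations. If the machine accepts, it therefore contains `bad`. If the machine rejects, its configurations form a finite saturated table without `bad`. By Lemma A.2, $P$ is uniformly sound in the first case and not in the second.

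In both parts, a decision procedure would separate the accepting machines from the rejecting ones. ∎

### A.9 Proof of Proposition 4.4

Uniform soundness clearly implies soundness on all databases. For the converse, let $X$ be finite with $\alpha X$ saturated. Let $D$ contain the database atoms of $X$, together with $p_0(\bar x,\bar y)$ for each derived atom $p(\bar x,\bar y)\in X$.

The set $X\cup D$ is founded for $P\cup D$. Its aggregate is saturated, since the new atoms trigger only loading clauses, and these yield members of $X$. Theorem 3.2 gives $T_PX\subseteq{\downarrow}\alpha(X\cup D)$. No head of $P$ is a database atom, so $T_PX\subseteq{\downarrow}\alpha X$. This is Theorem 3.3(c). ∎

### A.10 Proof of Theorem 4.5

**Upper bound.** A *GN-Datalog* program is a stratified Datalog program with the following restriction. In every rule, the head and each negated atom have their variables contained in a positive body atom whose predicate is extensional or belongs to a lower stratum. Containment of GN-Datalog queries over finite instances is in 2EXPTIME (Bárány et al. 2012, Definition 4.3 and Section 6). We give a polynomial reduction to this problem.

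For each derived predicate $p$ and each $v\in V_p$, introduce four predicates on the inputs of $p$. For $A=p(\bar x,v)$, write the corresponding atoms as $A^{\mathsf{ok}}$, $A^{\mathsf{in}}$, $A^{\downarrow}$ and $A^{\rho}$. For a database atom $A$, each of these expressions means $A$ itself. The database predicates and the $\mathsf{ok}$ predicates are extensional.

Below, $H\leftarrow B_1,\dots,B_m$ ranges over the clauses of $P$. The atoms $A$, $B$ and $C$ share a derived predicate and a tuple of distinct input variables. There are four strata.

1. The rules $H^{\mathsf{in}}\leftarrow H^{\mathsf{ok}},B_1^{\mathsf{in}},\dots,B_m^{\mathsf{in}}$, and the rules $C^{\mathsf{in}}\leftarrow C^{\mathsf{ok}},A^{\mathsf{in}},B^{\mathsf{in}}$ for $C=A\vee B$.
2. The rules $A^{\downarrow}\leftarrow A^{\mathsf{in}}$, and the rules $C^{\downarrow}\leftarrow A^{\mathsf{in}},B^{\downarrow}$ for $C\le A\vee B$.
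3. The rules $A^{\rho}\leftarrow A^{\downarrow},\bigwedge_{B>A}\neg B^{\downarrow}$.
4. The rules $\mathit{gain}\leftarrow B_1^{\mathsf{in}},\dots,B_m^{\mathsf{in}},\neg H^{\downarrow}$ and $\mathit{step}\leftarrow B_1^{\rho},\dots,B_m^{\rho},\neg H^{\downarrow}$.

The required guards are the $\mathsf{ok}$ atoms in stratum 1, $A^{\mathsf{in}}$ in stratum 2, and $A^{\downarrow}$ in stratum 3. In stratum 4 they exist because $P$ is guarded.

To accommodate variable-free atoms, add an extensional atom $\mathit{on}(W)$ with a fresh variable $W$ to every body, and give nullary intensional predicates the argument $W$. If $\mathit{on}$ is empty, nothing is derived. Otherwise the padding changes nothing, so we ignore it.

Fix a finite instance with database part $D$, and let $X$ be the set of atoms $A$ for which $A^{\mathsf{in}}$ holds. Each rule of stratum 1 performs a derivation step. Thus $X$ is founded for $P\cup D$ and contains $D$. Every such founded set arises in this way, by making $\mathsf{ok}$ true exactly on its derived atoms. Founded sets that omit part of $D$ have unsaturated aggregates, and satisfy (2) vacuously.

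Strata 2 and 3 compute ${\downarrow}\alpha X$ and $\rho\alpha X$. Hence $\mathit{gain}$ holds exactly when $\alpha T_PX\not\le\alpha X$, and $\mathit{step}$ holds exactly when $\alpha X$ is not saturated. By Theorem 3.2, $P$ is sound on all databases if and only if the query $\mathit{gain}$ is contained in the query $\mathit{step}$.

**Lower bounds.** Let $Q_1$ and $Q_2$ be constant-free Datalog programs with disjoint derived predicates and nullary goals $g_1$ and $g_2$. Regard their predicates as output-free. Let $P$ consist of $Q_1$, $Q_2$ and the following clauses, where `z` is maximised over $\{0,1\}$.

```prolog
z(0). z(1).
bad :- g1, z(0).
bad :- g2.
```

Fix a database $D$, and let $N$ be the least model of $Q_1\cup Q_2\cup D$. The intended table contains $N$ and `z(1)`. It contains `bad` exactly when $g_1\in N$ or $g_2\in N$.

Every result is saturated and lies below the intended table. So it agrees with that table except possibly at `bad`, and it contains `bad` if $g_2\in N$. Thus $P\cup D$ is sound unless $g_1\in N$ and $g_2\notin N$. In that remaining case, $N\cup\{\mathtt{z(1)}\}$ is founded and has a saturated aggregate without `bad`, so $P\cup D$ is not sound.

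Consequently, $P$ is sound on all databases exactly when the first query is contained in the second. Datalog containment is undecidable (Shmueli 1993), and goals can be made nullary by marking their arguments with fresh unary database predicates. Containment of a monadic Datalog query in a union of conjunctive queries is 2EXPTIME-hard (Benedikt et al. 2012). For such queries the program $P$ is guarded. ∎
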